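# OPTIMAL COST-OBLIVIOUS BIN PACKING WITH CONCAVE COSTS AND ARBITRARY ITEM ATTRIBUTES

Claude

*Autonomous unpublished manuscript*

We study bin packing when every item has a size and a nonnegative attribute, and the cost of a bin is a concave, nondecreasing function of its total attribute. Empty bins are free, and no bin costs more than 1. An example is the probability that a bin of independent, nonidentical components contains a failure. We show that the best asymptotic worst-case ratio of a heuristic that does not know the cost function is exactly 248/161 = 1.54037…. For every fixed $\epsilon>0$, a polynomial-time heuristic finds one packing that is within a factor $248/161+\epsilon$ of the optimum, up to an additive constant, for all such cost functions at once. No ratio below 248/161 is possible. It follows that every list of the classical problem has a packing in which all prefixes meet the same bound. Hence no argument based on the prefixes of a fixed list can improve the lower bound of 248/161 for on-line bin packing.

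---

Anily, Bramel and Simchi-Levi (1994) asked how well items can be packed by a heuristic that does not know the cost of a bin. Their question came from reliability, quality control and cryptography, where each item has its own size and its own probability of failing. They analyzed the case of equal probabilities, in which the cost of a bin is a concave function of the number of its items. They also showed that their heuristics have no finite ratio under a cost that depends on a second attribute of the items.

This paper answers their question for arbitrary attributes. The optimal ratio turns out to be a number already known from on-line bin packing, where it arose as a lower bound. Our main contribution is the matching upper bound.

Section 1 states the model and the main theorem, Section 2 introduces notation, and Section 3 reviews earlier work. Section 4 reduces the upper bound to a statement about weighting functions. Section 5 gives the lower bound and the consequence for the classical problem. Section 6 constructs the weighting functions, and Section 7 concludes.

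## 1. THE MODEL AND MOTIVATION

Item $i$ of a list $L$ has a rational size $w_i\in(0,1]$ and a rational attribute $v_i\ge0$. We write $w(X)$ and $v(X)$ for the totals over a collection $X$. Let $\mathcal F$ be the set of concave, nondecreasing functions $f:[0,\infty)\to[0,1]$ with $f(0)=0$. A packing $P$ into unit bins costs $Z_f(P)=\sum_{X\in P}f(v(X))$, and $Z_f^*(L)$ is the least cost of a packing. The bound $f\le1$ only fixes the unit of cost, since a concave function can be truncated at the cost of the most expensive feasible bin.

If component $i$ works with probability $p_i$, take $v_i=-\ln p_i$ and $f(v)=1-e^{-v}$. Then $Z_f$ is the expected number of failed bins. If only the failure rates are known, and not the time in service, then $f$ is unknown.

Throughout, $R=248/161$.

**Theorem 1.** (a) *For every $\epsilon>0$ there are a constant $C$ and a polynomial-time heuristic that, given only $L$, produces a packing $P$ with*
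$$Z_f(P)\le(R+\epsilon)Z_f^*(L)+C\quad\text{for all }f\in\mathcal F.$$
(b) *For every $R'<R$ and every $C$, some list has no packing with $Z_f(P)\le R'Z_f^*(L)+C$ for all $f\in\mathcal F$.*

## 2. NOTATION AND DEFINITIONS

A *configuration* is a multiset of items, or of sizes, with total size at most 1. We write $[2m,3s]$ for two copies of $m$ and three of $s$, and so on. A *fractional packing* assigns masses to configurations so that each item is covered at least once. Its least cost is $Z_f^{LP}$. The *flat* cost functions are $f_t(v)=\min\{v,t\}$.

A size is *large* if it exceeds 1/2, *medium* if it lies in $(1/3,1/2]$, and *small* otherwise. The *class* of a small size $s$ is $k=\lfloor1/s\rfloor$.

Fix a finite set of sizes. A nonnegative weighting function on these sizes is *admissible* if every configuration has weight at most $R$.

A *price system* gives each size a price $y_r(s)\ge0$ at each time $r\ge0$. Prices are continuous, nondecreasing, piecewise linear and eventually constant in $r$. For some $\eta>0$ they satisfy
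$$\sum_{s\in X}y_r(s)\le(r-\eta)^+\quad\text{for every configuration }X.\tag{1}$$
The *slack* of $s$ is $\sigma_r(s)=Rsr-y_r(s)$. It is nonnegative for small sizes.

A *schedule* divides time into finitely many intervals. On each, it uses some weighting functions with fixed shares that sum to 1. We write $u_r$ for the function used at time $r$, and integrals over time include the average over shares. The accumulated weight is $U_t(s)=\int_0^tu_r(s)\,dr$.

## 3. BRIEF OVERVIEW OF EARLIER RESULTS

For equal attributes, Anily, Bramel and Simchi-Levi obtained the cost-oblivious ratio 1.691… and stated a lower bound of 4/3. Epstein and Levin (2012) improved the ratio to 1.5. When the cost function is known, approximation schemes exist for equal attributes (Epstein and Levin; Jaykrishnan and Levin 2024) and for $v_i=w_i$ (Leung and Li 2008).

The classical lower bounds for on-line bin packing use a fixed list that may be cut off after any batch. Yao (1980), Brown (1979), Liang (1980) and van Vliet (1992) developed this method, and Balogh, Békési and Galambos (2012) reached 248/161. Our lower bound is their construction with attributes added. Balogh et al. (2021) obtained 1.54278 for deterministic algorithms with a branching, adaptive adversary. Martin (2026) showed that a broad family of extensions of that adversary gives no improvement. To our knowledge, the only previous limits on the fixed-list method came from on-line algorithms (Balogh et al. 2018; Martin).

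**Table I.** Asymptotic Performance Ratios

| Problem | Lower bound | Upper bound |
|---|---|---|
| Classical, on-line, deterministic | 1.54278 | 1.5783 |
| Classical, all prefixes of a known list | 248/161 | previously 1.5783; now 248/161 (Corollary 1) |
| Unknown concave cost, arbitrary attributes | 248/161 (Theorem 1) | 248/161 (Theorem 1) |

We borrow several tools. The reduction to flat costs is due to Anily, Bramel and Simchi-Levi. Goel and Post (2009) used duality against an unknown concave cost in network design. Admissible functions are scaled dual feasible functions (Fekete and Schepers 2001). Our rounding combines linear grouping (Fernandez de la Vega and Lueker 1981) with the constraint dropping of Beck and Fiala (1981).

## 4. PRELIMINARIES

We first show that a good fractional packing is enough.

**Lemma 1.** *For every $\epsilon>0$ there is a $C$ such that any fractional packing $x$ can be converted in polynomial time into a packing $P$ with $Z_f(P)\le(1+\epsilon)Z_f(x)+C$ for all $f\in\mathcal F$.*

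**Proof.** Delete surplus occurrences so that each item is covered exactly once. Fix a small $\delta$ with $1/(8\delta)$ integral. Order the configurations by nonincreasing attribute and cut them into blocks of mass $M$, padding the last with the empty configuration. Let $V_h$ be the largest attribute of a configuration in block $h$.

An occurrence of an item in block $h$ is *big* if its size exceeds $\delta$ or its attribute exceeds $\delta V_h$. A configuration has at most $2/\delta$ big occurrences. Separate these by their attributes, rounded up to multiples of $\delta^2V_h$. For each rounded value, sort them by nonincreasing size and cut them into groups of mass $\delta^3M$. Each big occurrence provides a *slot* for one item of the next group. The *type* of a configuration is the multiset of groups that it meets. The numbers of groups and types in a block are bounded by some $Q$ that depends only on $\delta$.

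For a type of mass $\xi$, open $\lceil\xi\rceil$ bins with the slots of that type. Give each bin allowances for the size and attribute of its remaining items, equal to the averages over the type. Such a bin has size at most 1 and attribute at most $(1+2\delta)V_h$. For the first groups, open at most $2\delta M+Q$ bins with one slot each.

Now $x$ gives a fractional assignment of items to groups and bins. It satisfies one capacity constraint per group and two per bin, and each variable occurs in at most two of them. In a basic solution with $F>0$ fractional variables, at most $F/2$ items are split. Thus at least $F/2$ capacity constraints contain a fractional variable, and one of them contains at most four. Drop it, fix the integral variables, and repeat.

At the end, each constraint holds after at most four items are removed. Pack the items removed from groups singly. Pack the items removed from $1/(8\delta)$ bins of a block together. If $M$ is large compared with $Q/\delta$, block $h$ yields at most $(1+12\delta)M$ bins, each of cost at most $(1+2\delta)f(V_h)$. Finally, $Mf(V_h)$ is at most the cost of block $h-1$, and $f(V_1)\le1$. ∎

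The following theorem, proved in Section 6, is the main step.

**Theorem 2.** *Every price system has a schedule of admissible functions such that, for every size $s$, every $t>0$ and every function $G$ in use just before time $t$,*
$$y_t(s)\le\int_0^t\min\{RG(s),u_r(s)\}\,dr.\tag{2}$$

**Lemma 2.** *For every finite set $T$ of positive numbers, some fractional packing $x$ has $Z_{f_t}(x)\le RZ^{LP}_{f_t}$ for all $t\in T$.*

**Proof.** By the minimax theorem, it suffices to show that $Z_f^{LP}\le R\sum_t\mu_tZ^{LP}_{f_t}$ whenever $f=\sum_t\mu_tf_t$ with $\mu\ge0$. Let $(y_i)$ be an optimal dual solution for $f$. Thus $\sum_iy_i=Z_f^{LP}$, and $\sum_{i\in X}y_i\le f(v(X))$ for each configuration $X$.

Lay intervals of lengths $\mu_tt$ end to end, in increasing order of $t$, to form $[0,\bar r]$. Let $t(r)=t$ on the interval of $t$. Put $\omega_i(r)=v_i/t(r)$, and $\omega_i=0$ beyond $\bar r$. Then $\omega_i$ is nonincreasing and $f(v)=\int_0^{\bar r}\min\{v/t(r),1\}\,dr$. Bounding the integrand by 1 before time $r$ and by $v/t$ afterward shows that
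$$y_r(s)=\max_{i:\,w_i=s}\Big(y_i-\eta-\int_r^{\infty}\omega_i\Big)^+$$
is a price system for any $\eta>0$. Take the schedule of Theorem 2. We claim that
$$y_i-\eta\le\int_0^{\bar r}\min\{R\omega_i(r),u_r(w_i)\}\,dr.\tag{3}$$

Let $r^*$ be the supremum of the times at which some function $G$ in use has $G(w_i)<\omega_i(r)$, or 0 if there is none. After $r^*$ the integrand is at least $\omega_i$. Before $r^*$ we have $\omega_i>G(w_i)$ for a function $G$ in use just before $r^*$. By (2), that part of the integral is at least $y_{r^*}(w_i)$. This proves (3).

Over any configuration $X$, the integrands in (3) sum to at most $R\min\{v(X)/t(r),1\}$. Over all items they therefore sum to at most $RZ^{LP}_{f_{t(r)}}/t(r)$. Integrate and let $\eta\to0$. ∎

**Proof of Theorem 1(a).** Assume that some attribute is positive. Let $T$ be a geometric grid with ratio $1+\epsilon$, running from the least positive attribute to beyond $v(L)/\min_iw_i$. The interpolation $\tilde f$ of any $f\in\mathcal F$ on $T\cup\{0\}$ is a nonnegative combination of the $f_t$. It satisfies $\tilde f\le f\le(1+\epsilon)\tilde f$ on all configurations. Lemmas 1 and 2 now give the required packing, after rescaling $\epsilon$.

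To compute $x$, first estimate each $Z^{LP}_{f_t}$. Then minimize the largest ratio of $Z_{f_t}(x)$ to its estimate. In all these linear programs, the dual constraints have the form $\sum_{i\in X}y_i\le\sum_t\mu_tf_t(v(X))$. The right side is the minimum of $|T|+1$ affine functions of $v(X)$, so separation reduces to $|T|+1$ knapsack problems. If an approximation scheme for knapsack finds no violation, then $y/(1+\epsilon)$ is feasible. As in Karmarkar and Karp (1982), the ellipsoid method solves the programs within a factor $1+O(\epsilon)$ in polynomial time. ∎

## 5. THE LOWER BOUND AND THE CLASSICAL PROBLEM

**Proof of Theorem 1(b).** We use the list of Balogh, Békési and Galambos. It has $J+2$ batches of $n$ items each, where $6\cdot7^J$ divides $n$. The sizes slightly exceed the values below.

| Batch $h$ | Size | $\pi_h$ | $r_h$ | $o_h$ |
|---|---|---|---|---|
| 1 | 1/2 | 1 | 1 | 1 |
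| 2 | 1/3 | 1 | 2 | 1/2 |
| $i+2$, for $1\le i\le J$ | $7^{-i}$ | $3.5\cdot7^{-i}$ | $3.5(1-7^{-i})$ | $7^{1-i}/6$ |

Batches $h,\ldots,J+2$ fit in $o_hn$ bins. A bin whose last batch is $h$ has total $\pi$ at most $r_h$. This is clear for $h\le2$. For $h=i+2$, the numbers $\pi/3.5$ are multiples of $7^{-i}$ and are strictly smaller than the sizes.

Given a packing, let $n_h$ count the bins that meet batches $h,\ldots,J+2$. With $r_0=0$,
$$\sum_h(r_h-r_{h-1})n_h\ge n\sum_h\pi_h.$$
As $J\to\infty$, we have $\sum\pi_h\to31/12$ and $\sum(r_h-r_{h-1})o_h\to161/96$. Their quotient is $R$, so some $h$ has $n_h\ge(R-o(1))o_hn$.

Give batch $h$ the attribute $Q^h$, and consider $f(v)=\min\{1,v/Q^h\}$. The packing costs at least $n_h$. Packing the earlier batches singly shows that $Z_f^*\le o_hn+(J+2)n/Q$. Now choose $J$, $Q$ and $n$ large, in that order. ∎

Let $L_j$ consist of the first $j$ items of $L$, and let $b^*(L_j)$ be its optimal number of bins.

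**Corollary 1.** *For every $\epsilon>0$ there is a $C$ such that every list has a packing, computable in polynomial time, in which each $L_j$ meets at most $(R+\epsilon)b^*(L_j)+C$ bins. The constant $R$ is best possible.*

**Proof.** Apply Theorem 1(a) with $v_i=2^{-i}$. Under $f(v)=\min\{1,2^jv\}$, every bin that meets $L_j$ costs 1, while $Z_f^*\le b^*(L_j)+1$. The list above, in increasing order of size, shows that $R$ cannot be reduced. ∎

## 6. CONSTRUCTION OF THE WEIGHTING FUNCTIONS

The function $Rs$ pays for every size outside $(1/2,1/R)$, a fact also used by Martin. A second function pays for the sizes in this range at the expense of the smaller ones. A third repays the medium sizes at the expense of the small ones. We then adjust the second function to repay the small sizes.

Decimal estimates are rounded in the safe direction, and inequalities between linear functions are checked at the ends of their ranges.

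### 6.1. Basic Inequalities

**Lemma 3.** *Let $s$ be small and of class $k$, and write $y=y_r(s)$ and $\sigma=\sigma_r(s)$.*

(a) *Let $j<k$, $Rjs\le1$ and $E\ge0$. Suppose that $r\ge P+jy+E'$ and $r\ge ky+E+E'$, and put $y^*=P/(k-j)$. Then*
$$\sigma\ge(Rks-1)y^*+RsE'+(1-Rjs)\max\Big\{\frac E{k-j},\ y^*-y\Big\}.$$

(b) *If $y_r(z)\ge\rho z$ for some size $z$, then $\sigma\ge\rho s(R-1-Rs)$. More precisely, let $0\le\alpha,\alpha'\le s$. Suppose that copies of $s$ alone can leave at most $\alpha$ of a bin free. Suppose also that copies of $z$ of total size $w\ge1/2$, with copies of $s$, can leave at most $\alpha'$ free. Then*
$$\sigma\ge\rho s(R-1-R\alpha)\frac{w}{w+\alpha'-\alpha}.$$

**Proof.** (a) Multiply the two hypotheses by $(Rks-1)/(k-j)$ and $(1-Rjs)/(k-j)$, and add. This gives the bound with $E$. The bound with $y^*-y$ is the first hypothesis multiplied by $Rs$.

(b) With $\chi=y/s$, (1) gives $r\ge\rho w+(1-w-\alpha')\chi$ and $r\ge(1-\alpha)\chi$. The resulting bounds on $Rr-\chi$ are decreasing and increasing in $\chi$, respectively. They meet at $\chi=\rho w/(w+\alpha'-\alpha)$. The choice $\alpha=\alpha'=s$ is always available. ∎

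In applying (a), the first hypothesis comes from a configuration that we name, and the second from $[ks]$.

Define
$$V(s)=Rs,\qquad B(s)=(R-0.48)s+\begin{cases}0,&s\le1/3,\\0.24,&1/3<s\le2/3,\\0.48,&s>2/3.\end{cases}$$
Both are admissible. For any function $G$, write $\hat G(s)=G(s)-0.58s$. On small sizes, define $A$ by the following table.

| $s$ | $(0,0.12]$ | $(0.12,\frac17]$ | $(\frac17,\frac16]$ | $(\frac16,\frac15]$ | $(\frac15,\frac14]$ | $(\frac14,\frac13]$ |
|---|---|---|---|---|---|---|
| $\hat A(s)$ | $(3s^2-0.086s)^+$ | 0.034 | 0.037 | 0.066 | 0.077 | 0.17 |

For medium $m$ and large $\ell$, put $a_0=0.92-R/3$ and $d=\ell-1/2$, and define
$$A(m)=\begin{cases}a_0+(m-\frac13)/8,&m\le\frac5{14},\\a_0+0.58(m-\frac13),&\frac5{14}<m\le0.45,\\1/2,&m>0.45,\end{cases}\qquad A(\ell)=\begin{cases}1+d/8,&\ell\le\frac{11}{21},\\1+0.36d,&\frac{11}{21}<\ell\le0.55,\\1+0.58d,&0.55<\ell<\frac9{14},\\1.095,&\ell\ge\frac9{14}.\end{cases}$$
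Direct substitution gives $A(m)\le V(m)\le B(m)\le RA(m)$, as well as
$$A(m)+B(m)>1,\qquad A(\ell)+A(m)\ge3/2\ \text{ if }\ell+m>1.\tag{4}$$

A *half* is a multiset of total size less than 1/2. Put $H=R-1.29>0.25037$. The next property follows from the definition of $A(\ell)$.

**Property 1.** *Let $G=A$ on sizes above 1/3, and let $0\le G(s)\le Rs$ on small sizes. Then $G$ is admissible if every half $X$ satisfies one of the following.*

(i) *$\hat G(X)\le H$, and also $\hat G(X)\le0.238$ if $w(X)\le5/14$.*

(ii) *$w(X)\ge0.45$ and $G(X)+0.36(\frac12-w(X))\le R-1$.*

(iii) *$w(X)\ge10/21$ and $G(X)+(\frac12-w(X))/8\le R-1$.*

**Lemma 4.** *The function $A$ is admissible.*

**Proof.** We check (i). A multiset of total size less than 1/6 has $\hat A\le0.037$. Indeed, let $s$ be its largest size. If $s\le1/12$, the total is at most $2\hat A(1/12)$. Otherwise it is at most $\hat A(s)+\hat A(1/6-s)$, which is convex on each range of the table.

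A medium size $m\le0.45$ has $\hat A(m)<0.21321$, so a half that contains it satisfies (i). If that half has size at most 5/14, its other items contribute nothing. For $m>0.45$, the total is at most $0.239+\hat A(1/20)$.

The companions of an item of class 3 contribute at most $0.077+\hat A(1/20)$, $0.066+\hat A(1/12)$ or $0.284/4$, according to their largest size. Each is at most 0.0802, and they contribute less than 0.026 if $w(X)\le5/14$. All remaining halves have $\hat A(X)\le0.4w(X)$. ∎

For small $s$, let $D(s)=Rs-A(s)$. Define a *floor*
$$A_0(s)=\begin{cases}A(s)/5,&s\le1/6,\\A(s)/2,&1/6<s\le1/4,\\0.58s+0.135,&1/4<s\le2/7,\\0.58s+0.15,&2/7<s\le1/3.\end{cases}$$
For $1/2<\ell<1/R$, put $N=1-R\ell$ and $\Lambda=\min\{3/2,\ 1+(A(\ell)-1)/N\}$.

**Lemma 5.** *For small $s$ and $1/2<\ell<1/R$, there is a $\gamma$ such that $\sigma_r(s)\ge\gamma y_r(\ell)$ for all $r$, and*
$$\Lambda\gamma\ge D(s),\qquad3\gamma\ge0.48s+A(s)-A_0(s).$$
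*If $s>2/7$, then also $\gamma\ge D(s)+0.05$.*

**Proof.** Let $j=\lfloor(1-\ell)/s\rfloor$, and note that $1-\ell>0.35$. By Lemma 3, we may take for $\gamma$ the larger of $s(R-1-Rs)/\ell$ and $\gamma_j=(Rks-1)/(k-j)$.

For $s\le1/6$, we have $3\gamma\ge1.3s$ and $A(s)\le0.864s$, which gives the second inequality. For larger $s$, that inequality and the last claim follow from $\gamma\ge\gamma_1$.

The definition of $A(\ell)$ gives $\Lambda\ge1.938\ell$; the closest case is $\ell=11/21$. For $s\le0.12$, we have $D(s)\le1.938s(R-1-Rs)$, so the first inequality holds.

For $s>0.12$ and $k=3,\ldots,8$, let $i=1,2,2,3,3,3$, respectively. Then $\gamma_i\ge D(s)$, so only $j=i-1$ with $k\ge4$ remains. If $k=5$, 7 or 8, then $\ell>4/7$, and $\Lambda>4/3\ge\gamma_i/\gamma_j$.

Let $k=4$ or 6. We may assume that $\Lambda<3/2$. Here $d>d_0:=1/2-is$, and $d_0\le0.1$. We have
$$D-\gamma_j\le0.5468d_0-0.017\quad(k=4),\qquad D-\gamma_j\le0.4501d_0-0.012\quad(k=6).$$
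Both bounds are negative unless $d>1/42$, in which case $N<0.1932$. Since $N+0.0403<(Rks-1)/2$, the ratio $\gamma_j/N$ is at least 0.805 for $k=4$ and 0.604 for $k=6$. Now $(\Lambda-1)\gamma_j=(A(\ell)-1)\gamma_j/N$. Also $A(\ell)-1$ is at least $0.36d$ for $d\le0.05$, and at least $0.58d$ otherwise. In each case $(\Lambda-1)\gamma_j\ge D-\gamma_j$. ∎

### 6.2. Large and Medium Sizes

For large $\ell$, replace $y_t(\ell)$ by $\max_{r\ge t}\{y_r(\ell)-(r-t)\}$. A configuration has at most one large item, so (1) is preserved. These prices now have slope at most 1. For medium $m$, define
$$\bar y_t(m)=\max_{r\ge t}\{y_r(m)-B(m)(r-t)\}.$$
This function has slope at most $B(m)$, and is less than $t/2$ for $t>0$.

At a time $t>0$, a large size is *tight* if $U_t(\ell)=y_t(\ell)$, and a medium size is *tight* if $U_t(m)=\bar y_t(m)$. Sizes above 2/3 are never tight, since $A$, $B$ and $V$ all give them weight at least 1.

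**Property 2.** *In a schedule made of $A$, $B$ and $V$, a large and a medium size are never tight together.*

**Proof.** If $\ell+m>1$, each of the three functions gives the pair weight at least 3/2, so
$$U_t(\ell)+U_t(m)\ge3t/2>y_t(\ell)+\bar y_t(m).\tag{5}$$
Otherwise, put $h=B(m)$, and let $r$ attain $\bar y_t(m)$. From $y_t(\ell)\le r-y_r(m)$ and $y_r(m)\le r/2$, we get $\bar y_t(m)+(2h-1)y_t(\ell)\le ht$. However, $G(m)+(2h-1)G(\ell)>h$ for $G=A,B,V$, using (4) for $A$. ∎

The *basic schedule* uses $V$ by default. When a large size is tight, it gives $A$ the least share that maintains $U\ge y$ on large sizes. When a medium size is tight, it gives $B$ the least share that maintains $U\ge\bar y$ on medium sizes. The bounds on the slopes make this possible.

Let $a(t)$ and $b(t)$ be the total times given to $A$ and $B$ by time $t$. While one rule applies, the corresponding total is a running maximum of piecewise linear functions. Nothing is tight before time $\eta$ or at sufficiently late times. By Property 2, changes between the rules cannot accumulate. The schedule is therefore well defined.

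**Lemma 6.** *Let a medium size $m$ be tight at $t$. There is an $r\ge t$ such that $m$ is tight and only $B$ is used on $[t,r]$, and $U_r(m)=y_r(m)=:y$. There is a last time $t_0<t$ at which a large size is tight. Put*
$$\tau=a(r),\quad\nu=t_0-\tau,\quad b=b(r),\quad p=\tau-b,\quad g=0.48(\tfrac12-m),\quad Y=\frac y{3m}.$$

(a) *We have $gb\le(1-Rm-A(m))\tau$, $m<0.372$ and $p\ge14.8(m-\frac13)\tau$.*

(b) *We have $r\ge\tau+y$, $y\ge b+0.835p$ and $r-2y\le0.165p$.*

(c) *If $m\le5/14$, then $Y\ge b+0.78p+0.81\nu$.*

(d) *If $m>5/14$, then $b\le0.431\tau$, $r-2y\le0.066p$ and $Y\ge0.872\tau+0.142b+0.81\nu$.*

**Proof.** Since $U_t(m)<t/2$, we have $m<1/2$ and $A$ has been used. Thus $t_0$ exists. Let $r$ attain $\bar y_t(m)$. To reach $y_r(m)$, the weight $U(m)$ must grow at its maximum rate $B(m)$ on $[t,r]$. This proves the first assertion.

Let $\ell$ be tight at $t_0$. If $\ell+m>1$, then (5) gives $U_{t_0}(m)>t_0/2$. This inequality persists under $V$ and $B$, which is a contradiction. Hence $[\ell,m]$ is a configuration, and $r\ge y_{t_0}(\ell)+y\ge\tau+R\nu/2+y$.

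Put $S=A(m)\tau+gb$, so that $y=S+Rm(r-\tau)$. Then
$$(1-Rm)y\ge S+R^2m\nu/2.$$
Substituting into $Rm(r-2y)=Rm\tau-S-(2Rm-1)y$ gives
$$0\le r-2y\le\tau-S/(1-Rm).$$
Thus $S\le(1-Rm)\tau$. This gives the first two claims in (a) and the first in (d).

Let $\delta=m-1/3$. Since $A(m)\ge a_0+\delta/8$, we have $(0.08-0.48\delta)b\le(0.08-1.665\delta)\tau$. Hence $b\le\tau$ and $p\ge14.8\delta\tau$.

Next, $A(m)+g\ge1-Rm$, so $S/(1-Rm)\ge b+pA(m)/(1-Rm)$. The coefficient of $p$ is at least 0.835, and at least 0.934 if $m>5/14$. This gives (b) and the second claim in (d).

Finally, $3m(1-Rm)$ is decreasing, so it is at most $1-R/3$. For (c), use $S\ge(1-R/3)b+a_0p-0.355\delta\tau$ and $\delta\tau\le p/14.8$. For (d), $S$ is increasing in $m$, so evaluate it as $m$ decreases to 5/14. ∎

**Lemma 7.** *Let a large size $\ell$ be tight at $t$, and put $\tau=a(t)$, $\nu=t-\tau$ and $b=b(t)$.*

(a) *We have $\ell<1/R$, $b\le0.23\nu$ and $y_t(\ell)\ge\Lambda\tau+3b$.*

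(b) *Every small size has $y_t(s)\le0.92s\nu$. Moreover, $y_t(s)\le A(s)\nu$ if $s\le1/6$, and $y_t(s)\le1.04A(s)\nu$ in all cases.*

**Proof.** Write $y=y_t(\ell)$ and $N=1-R\ell$. Tightness gives
$$0<t-y=N\nu+0.48db-(A(\ell)-1)\tau,\qquad t-y\le(1-B(\ell))\nu\le0.46(1-\ell)\nu.\tag{6}$$
If $b>0$, apply Lemma 6 at the last time before $t$ at which a medium size $m$ is tight.

**Case 1.** ($b=0$ or $\ell+m\le1$) By (1) and Lemma 6(b), $t-y\ge b$. Then (6) gives $b\le0.23\nu$, $N>0$ and
$$N\nu\ge(A(\ell)-1)\tau+(1-0.48d)b.$$
Substitute this into $y=A(\ell)\tau+R\ell\nu-0.48db$. Since $R\ell/N>3.35$ and $d<0.15$, we obtain $y\ge\Lambda\tau+3b$.

**Case 2.** ($\ell+m>1$) Lemma 6(a) gives
$$0.48db=gb+0.48(m+\ell-1)b\le(2-R-N-A(m))\tau.$$
By (4) and (6), $N(\nu-\tau)>0.0403\tau$. Since $0.628<\ell\le2/3$, we have $-0.03<N<0.0327$. It follows that $N>0$ and $\nu\ge2.23\tau$.

If $m>5/14$, then $b\le0.431\tau$. Otherwise $N<0.0098$, so $\nu\ge5\tau$. In both cases $b\le0.2\nu$. Hence $y\ge\tau+0.9\nu\ge1.5\tau+3b$.

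For (b), let $j=\lfloor(1-\ell)/s\rfloor$. By (6), $y_t(s)\le0.46s\nu(j+1)/j$. If $s\le0.0875$, then $j\ge4$ and $A(s)\ge0.58s$. If $0.0875<s\le1/6$, then $j\ge2$ and $A(s)\ge0.75s$. Otherwise $j\ge1$ and $A(s)\ge0.888s$. ∎

### 6.3. The Adjusted Function

Fix a medium size $m<0.372$ and a time $r_0$ with $y_{r_0}(m)=3mY>0$. For small $s$, define
$$\varphi(s)=\min_{r\ge r_0}\sigma_r(s)/Y,\qquad A'(s)=\max\{A_0(s),\ (R+0.48)s-\varphi(s)\}.$$
Let $A'=A$ on the other sizes. In this subsection we rescale times and prices so that $Y=1$.

**Lemma 8.** *We have $\varphi(s)\ge3s(R-1-Rs)$. For classes 3 to 9, we also have $\varphi(s)\ge\lambda(Rks-1)$, with $\lambda$ as in Table II. Moreover,*
$$D(s)\le0.7\varphi(s),\qquad D(s)+0.48s\le1.23\varphi(s),\qquad A(s)-A_0(s)\le\varphi(s).\tag{7}$$

**Table II.** Values of $\lambda$ (the starred entry is 5/14 if $m>5/14$)

| Class $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
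|---|---|---|---|---|---|---|---|
| $j$ | 2 | 3 | 3 | 4 | 5 | 5 | 6 |
| If $js\le\min\{1-m,9/14\}$ | 1 | 1 | 1/2 | 1/2 | 1/2 | 1/3 | 1/3 |
| Otherwise | 2/3 | 2/3 | – | 2/5 | 2/5* | – | 2/7 |

**Proof.** The first bound is Lemma 3(b). The first row of values follows from Lemma 3(a) and $[m,js]$. Its condition always holds for $k=5$ and $k=8$. The second row uses two copies of $m$ with 0, 1, 1, 2 and 2 copies of $s$, respectively. For the exception, use $[m,4s]$ and $y_{r_0}(m)\ge15/14$.

For $s\le0.12$, the first bound gives $D\le0.646\varphi$, $0.48s\le0.451\varphi$ and $0.8A\le0.641\varphi$. For larger $s$, it suffices to check (7) at the left end of each range of the table. For $k=3$, 4 and 6, the second ranges start at or above 0.314, 0.2093 and 0.157. For $k=7$, use $\lambda=5/14$ throughout, and for $k=8$ start at 0.12. ∎

The next lemma shows that the powers of 1/7 are the worst choice of very small items.

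**Lemma 9.** *Let $M\ge7$ be a power of 7, and let $z=1/M+\epsilon$ with $\epsilon>0$. Suppose that $y_{r_1}(z)\ge\rho/M$, where $\rho\ge0$. Let $T$ be a multiset with $w(T)\le1/(6M)-\epsilon$. Let the slack $\sigma$ of each member be taken at its own time, no earlier than $r_1$. Then*
$$\sum_{s\in T}\big(\rho(R-1)s-\sigma\big)\le\rho\Big(\frac R{48M^2}+0.7\epsilon\Big).$$

**Proof.** We use induction on $|T|$. The cases $T=\emptyset$ and $\rho=0$ are trivial, so scale to $\rho=1$. Call $(R-1)s-\sigma$ the *shortfall* of an item.

The price of $z$ is at least $(1-M\epsilon)z$. We may therefore apply Lemma 3(b) with $\rho=1$, at a total error of at most $(R-1)M\epsilon\,w(T)<0.1\epsilon$. We set this error aside. Every shortfall is then at most $Rs^2$, so their sum is at most $R/(36M^2)$. This suffices if $\epsilon\ge0.018/M^2$. Assume that $\epsilon<0.018/M^2$.

Let $s$ be the largest size in $T$, and put $u=Ms$. The sum of the squared sizes is at most $\min\{u/6,\ u^2+(1/6-u)^2\}/M^2$. This suffices if $u\le0.142$. Otherwise, it is enough to improve the bound on the shortfall of $s$ by $F(u)/M^2$, where
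$$F(u)=R\big(u^2+(1/6-u)^2-1/48\big).$$
Since $s\le1/42$, Lemma 3(b) provides two such improvements:

- a configuration with at least $M/2$ copies of $z$, some copies of $s$, and free space $\alpha'\le s$ gains $s(s-\alpha')/2$;
- a configuration of copies of $s$ with free space at most $0.26s$ gains $s^2/2$ (take $w=(M-1)z$).

**Case 1.** ($u>0.145$) Put $\Delta=1/M-6s\ge6\epsilon$. Take the least $i$ with $i(\Delta+\epsilon)\ge M\epsilon$. Then $i\le M/7$, and $[(M-i)z,6is]$ is a configuration with free space less than $\Delta+\epsilon$. The gain is at least $u(7u-1)/(2M^2)-s\epsilon/2$. This suffices, because $F(u)-u(7u-1)/2$ is decreasing and is negative at 0.145.

In the remaining cases $0.142<u\le0.145$. Here $F(u)<0.00102$, so a gain of $0.055s^2$ suffices.

**Case 2.** ($u\le1/7$) Put $\Delta=1/M-7s$, so that $0\le\Delta<0.006/M$. If $\Delta<2\epsilon$, then $7M$ copies of $s$ leave $M\Delta<0.26s$ free. Otherwise, take the least $i$ with $i(\Delta+\epsilon)\ge M\epsilon$. Then $i\le M/2$, and $[(M-i)z,7is]$ leaves less than $1.5\Delta<0.1s$ free.

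For the last two cases, write $M'=7M$ and $s=1/M'+\epsilon'$.

**Case 3.** ($\epsilon'>1/(2M'^2)$) Put $\Delta=7s-z$. Then $0.0534/M^2<\Delta\le0.105s$. The least $i$ with $i\Delta\ge0.11s$ is at most $\lceil0.3M\rceil\le M/2$. The configuration $[(M-i)z,(7i-1)s]$ has free space $s-i\Delta-M\epsilon$, which lies in $[0,0.89s]$.

**Case 4.** ($0<\epsilon'\le1/(2M'^2)$) The other members have total size at most $1/(6M')-\epsilon'$. Let $T^-$ consist of those whose time is no later than that of $s$, and let $T^+$ be the rest. The set $T^-$ can be added to both $[(M-1)z,6s]$ and $[(M'-1)s]$. Let $y$ be the price of $s$, put $\theta=\min\{1,M'y\}$, and let $E'$ be the total price of $T^-$. By Lemma 3(a), with $y^*=1/M'$, the shortfall of $s$ is at most
$$R/M'^2-0.96\epsilon'-RsE'-0.7(1-\theta)/M'.$$

All times are at least $6/7$. A member $s'\in T^-$ with positive shortfall therefore has price at least $(6R/7-R+1)s'>s'/6$. Since $s'\le s/6$, the term $RsE'$ pays for $T^-$.

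By induction, with $s$ and $\theta$ in place of $z$ and $\rho$, the shortfall of $T^+$ is at most
$$R/(48M'^2)+0.7\epsilon'+(1-\theta)(R-1)/(6M').$$
The total is at most $49R/(48M'^2)=R/(48M^2)$. ∎

**Lemma 10.** *If $m\le5/14$, then $A'$ is admissible.*

**Proof.** Lemma 8 gives $\varphi(s)\ge0.48s$, so $A'(s)\le Rs$. We check Property 1.

For small $s$, put $c(s)=(R+0.48)s-A'(s)$, and call $c(s)/s$ its *density*. Thus $\hat A'(s)=K_0s-c(s)$, where $K_0=R-0.1$. Lemma 8 gives the following bounds.

| Size at most | 1/4 | 1/6 | 3/28 | 1/12 | 1/20 | 1/42 |
|---|---|---|---|---|---|---|
| Density at least | 0.85 | 1.1 | 1.15 | 1.236 | 1.39 | 1.5 |

| Class | 3 | 4, 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| $\hat A'$ at most | 0.2049 | 0.09825 | 0.0457 | 0.0307 | $0.037-2.667(s-\frac19)$ | 0.0157 |

It also gives $\hat A'(s)\le0.15$ for $s>2/7$, and
$$\hat A'(s)\le\psi(s):=(4.622s^2-0.1807s)^+\quad\text{for }s\le1/4.$$
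The function $\psi$ is convex and vanishes on $[0,0.039]$.

An item at its floor has density at least 1.53 if $s\le1/4$, at least 1.84 if $s\le1/6$, and at least 1.9 if $s\le1/42$. These values suffice wherever such an item occurs below. In arguments about times we may therefore assume that $c=\varphi$.

Give each item a time at which the minimum defining $\varphi$ is attained, and let $y$ be its price then. One item *precedes* another if its time is no later. All times are at least 2, so
$$y\ge2Rs-c(s).\tag{8}$$

*Claim. A multiset of total size less than 1/6 with no item of class 6 has $\hat A'\le0.037$.*

If its largest size is at most 1/10, the total is at most $\psi(1/10)+\psi(1/15)<0.037$. If the largest has class 9 or 7, add $\psi(1/15)$ or $\psi(1/24)$ to the tabulated bound.

Suppose that the largest is $e=1/9+\epsilon$, of class 8. At most one other item $s$ has $\hat A'(s)>0$, and $0.039<s<1/18$. The term $-2.667\epsilon$ pays for $\psi(s)$ if $\epsilon\ge0.0016$, or if $\epsilon\ge0.001$ and $s\le1/20$. Assume that neither holds.

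If $s$ precedes $e$, add it to both $[2m,2e]$ and $[8e]$. By (8) and Lemma 3(a), the bound on $c(e)$ rises by more than $0.01>\psi(s)$.

Otherwise, let $\theta=\min\{1,3y\}$, where $y$ is the price of $e$. By Lemma 3(a) and $[2m,2e]$, the bound on $c(e)$ rises by $0.21(1-\theta)$. For $s$, use $[6e,6s]$, $[7e,4s]$ or $[8e,2s]$, according as its class is 18, 19 or at least 20. The resulting densities are at least $1.454\theta$, $1.441\theta$ and $\frac83(R-1)\theta$. Each is at least $K_0\theta$, so $\hat A'(s)\le0.081(1-\theta)$. This proves the claim.

Now let $X$ be a half.

**Case 1.** ($X$ contains a medium size $m'$) If $X$ has no item of class 6, the claim gives (i) as in Lemma 4.

Suppose that $X$ contains $x=1/7+\epsilon$ of class 6. Then $m'<5/14$ and $w(X)>10/21$. Let $T$ consist of the other small items, so that $w(T)\le1/42-\epsilon$. Put $K=3.5(R-1)$, which is less than $R+0.48-1/8$. Condition (iii) follows from
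$$c(x)+c(T)+K\big(\tfrac1{42}-\epsilon-w(T)\big)\ge2-7R/6.\tag{9}$$
The right side is less than 0.2029. If $x>9/56$, the left side is at least $0.4(6Rx-1)+1.5(1/6-x)>0.203$. If $13/84<x\le9/56$, then $c(x)>0.215$. We may therefore assume that $\epsilon\le1/84$.

Let $\theta=\min\{1,2y\}$, where $y$ is the price of $x$. Let $T^-$ consist of the members of $T$ that precede $x$. Two copies of $T^-$ can be added to both $[m,4x]$ and $[6x]$. Hence
$$c(x)\ge\frac{6Rx-1}2+\frac{(1-4Rx)(1-\theta)}2+0.44\,y(T^-).$$
By (8), $c(T^-)+0.44y(T^-)\ge Kw(T^-)$. Apply Lemma 9 to the rest of $T$, with $M=7$ and $\rho=3.5\theta$. Since $(1-4Rx)/2\ge K(1/42-\epsilon)$, the left side of (9) is at least
$$\frac{3R}7-\frac12+\frac K{42}-\frac{3.5R}{2352}+(3R-K-2.45)\epsilon\ \ge\ \frac{49R}{96}-\frac7{12}.$$
For $R=248/161$, the last expression equals $2-7R/6$.

**Case 2.** ($X$ has no size above 1/4) If two sizes exceed 1/6, then $\hat A'(X)\le2(0.09825)+0.0457<H$. Otherwise $\hat A'(X)\le0.09825+0.341/3<H$. If $w(X)\le5/14$, then $\hat A'(X)\le0.591w(X)<0.238$. Thus (i) holds.

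**Case 3.** ($X$ contains an item $q$ of class 3) If $w(X)\le5/14$, then $\hat A'(X)\le0.2049+0.291\cdot3/28<0.238$.

In general, the other items contribute at most $0.09825+\psi(1/12)$. If $q>2/7$, they contribute at most $0.09825+\psi(1/21)$. Thus (i) holds if $\hat A'(q)\le0.135$ or $q>2/7$. By Table II, we may now assume that $q<0.272$.

It suffices to prove that
$$\Sigma:=c(X)+\pi\big(\tfrac12-w(X)\big)\ge0.47,$$
where $\pi=1.44$ in general and $\pi=1.66$ if $w(X)\ge0.45$. Since $0.47>1.24-R/2$, this gives (i) or (ii).

Let $\theta=\min\{1,y\}$, where $y$ is the price of $q$. Lemma 3(a) and $[2m,q]$ give
$$c(q)\ge3Rq-1+\max\{0.58(1-\theta),\ 0.29E\}.\tag{10}$$
Here $E$ is the total price of any copies of preceding items that can be added to $[3q]$. In each estimate below, the terms multiplied by $\theta$ sum to less than 0.58. Hence $\theta=1$ is the worst case.

**Subcase 3.1.** (No other size exceeds 1/6) Suppose that an item of density less than 1.26 precedes $q$. Its copies fill at least half of the space $1-3q$, so (8) gives $E\ge0.91(1-3q)$. Thus
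$$\Sigma\ge3Rq-1+0.263(1-3q)+1.1(\tfrac12-q)>0.49.$$
Otherwise every other item has density at least $1.26\theta$. For items later than $q$, this follows from Lemma 3(b) if $s\le1/8$, and from $[3q,s]$ for classes 6 and 7. Hence $\Sigma\ge3R/4-1+1.26/4>0.47$.

In the remaining subcases, $X$ contains one item $z$ of class 4 or 5. The rest have total size less than 1/12, and so density at least 1.236. If $z$ is at its floor, then $\Sigma>0.51$.

**Subcase 3.2.** ($z$ precedes $q$, and $3q+z\le1$) Take for $E$ the price of $z$. By (8), $c(z)+0.29E\ge1.49z$. Hence $\Sigma\ge0.155+1.49/6+1.236/12>0.5$.

**Subcase 3.3.** ($z$ has class 5, and $3q+z>1$) Table II gives
$$\Sigma\ge3Rq-1+(5Rz-1)/2+1.236(\tfrac12-q-z)>0.49.$$

**Subcase 3.4.** ($z$ has class 4, precedes $q$, and $3q+z>1$) Let $y'$ be the price of $z$. From $[2z,2q]$ we get $c(q)\ge2y'(3Rq-1)$. Also $c(z)\ge Rz\max\{2+y',4y'\}-y'$. The sum of these bounds is least at $y'=2/3$. Hence
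$$\Sigma\ge4Rq+8Rz/3-2+1.236(\tfrac12-q-z)>0.5.$$

**Subcase 3.5.** ($z$ has class 5, is later than $q$, and $3q+z\le1$) From $[3q,z]$ we get $c(z)\ge1.276\theta z$. Hence $\Sigma\ge0.1552+1.276/6+1.236/12>0.47$.

**Subcase 3.6.** ($z$ has class 4 and is later than $q$) Here $\pi=1.66$. Let $T^-$ consist of the remaining items that precede $z$. Use $[2q,2z]$, and add four copies of $T^-$ to $[4z]$. This gives
$$c(z)\ge\theta(4Rz-1)+0.459y(T^-)\ge\theta\big(0.2322+1.66(z-\tfrac15)\big)+0.459y(T^-).$$
By (8), $c(T^-)+0.459y(T^-)\ge1.66w(T^-)$. The other items are later than $q$ and have size at most 1/20. By Lemma 3(b), their density is at least $1.66\theta$. Hence $\Sigma\ge0.1552+0.2322+1.66/20>0.47$. ∎

### 6.4. Proof of Theorem 2

A *pause* of the basic schedule is a maximal interval in which no large size is tight. Consider a pause in which some medium size is tight. Let $r_0$ be the last such time in the pause, and let $m$ be tight at $r_0$. Lemma 6, with $t=r=r_0$, defines $t_0,\tau,\nu,b,p$ and $Y$. Put
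$$W=\begin{cases}(b-p/3-2.5\nu)^+,&m\le5/14,\\0,&m>5/14.\end{cases}$$
The *window* of the pause consists of the last $W$ units of time given to $A$ before $t_0$. In the window, replace $A$ by the function $A'$ defined by $m$ and $r_0$.

By induction and Lemma 7, earlier windows have total length at most $b(t_0)\le0.23\nu$. Including the present window, the total is at most $b$. An earlier nonempty window, with data $\tau'$ and $b'$, has $\tau'<4b'\le0.92\nu$. If $W>0$, then $\tau-W\ge2.5\nu$. Thus the windows are disjoint, and $A$ itself is used for at least $2.27\nu$ before the present window starts.

All functions used are admissible by Lemmas 4 and 10. The weights of medium and large sizes are unchanged, so $U_t\ge y_t$ for those sizes.

We now prove that $U_t(s)\ge y_t(s)$ for small $s$. Equivalently, the *deficit* $Rst-U_t(s)$ is at most $\sigma_t(s)$. This is clear until a large size first becomes tight.

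**Case 1.** ($t$ lies between the start of a nonempty window and its time $t_0$, inclusive) Lemma 7(b) gives $y_t(s)\le1.04A(s)\nu$, while $U_t(s)\ge2.27A(s)\nu$.

In the other cases, let $t_0\le t$ be the last time at which a large size $\ell$ is tight. No window of a later pause has started by time $t$.

**Case 2.** ($t=t_0$, or no medium size is tight in the pause) By Lemmas 5 and 7, the deficit is at most
$$D(s)\tau+\big(0.48s+A(s)-A_0(s)\big)b(t_0)\le\gamma y_{t_0}(\ell)\le\sigma_t(s).$$

**Case 3.** ($t\ge r_0$) Pair the window with $W$ units of the time given to $B$. Together they cause a deficit of at most $\varphi(s)W$. Put $n=b-W$. By (7), the remaining deficit is at most
$$(D+0.48s)n+Dp+0.23(A-A_0)\nu\le\varphi(s)(1.23n+0.7p+0.23\nu).$$
If $m\le5/14$, then $n\le p/3+2.5\nu$. The last factor is then at most $n+0.78p+0.81\nu\le Y-W$, by Lemma 6(c). If $m>5/14$, that factor equals $0.7\tau+0.53b+0.23\nu\le Y$, by Lemma 6(d). The total deficit is at most $\varphi(s)Y\le\sigma_t(s)$.

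**Case 4.** ($t_0<t<r_0$ and $s\le1-2m$) Put $j=\lfloor(1-\ell)/s\rfloor$ and $j'=\lfloor(1-2m)/s\rfloor$. Then
$$jy_t(s)\le t-\tau,\qquad j'y_t(s)\le r_0-2y_{r_0}(m),\qquad U_t(s)\ge A(s)p+1.06s(t-\tau).$$
If $m>5/14$, then $j'A(s)\ge0.58\cdot0.128>0.066$, and Lemma 6(d) suffices. Otherwise, by Lemma 6(b), it suffices to show that $j'A(s)/0.165+1.06js\ge1$.

- If $s>1/6$, use $A(s)>0.162$ and $j\ge1$.
- If $1/7<s\le1/6$, use $A(s)>0.1198$ and $j\ge2$.
- If $s\le1/7$, use $js>0.233$ and $j'A(s)\ge0.125$. For $s\le0.07$, the latter follows from $j's>2/7-s$. For larger $s$, it follows from $j's>4/21$ and $A(s)>0.7s$.

**Case 5.** ($t_0<t<r_0$ and $s>1-2m$) Here $s$ has class 3. Suppose first that no medium size is tight in $(t_0,t]$. The estimate of Case 2 then holds with an extra deficit of at most $0.035W$. If $W>0$, then $s>2/7$, and the last claim of Lemma 5 pays for it.

Otherwise, apply Lemma 6 at a tight time in $(t_0,t]$. By part (b), $V$ has been used for at least $0.835p$ before that time. Consequently $U_t(s)-t/3\ge\beta_1b+\beta_2p$, where
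$$\beta_1=A_0(s)-\tfrac13-\big(\tfrac13-B(s)\big)^+,\qquad\beta_2=A(s)-\tfrac13+0.835\big(Rs-\tfrac13\big).$$
Note that $\beta_2>\beta_1$. Since $y_t(s)\le t/3$, it suffices to show that $\beta_1b+\beta_2p\ge0$.

If $s=1/3-\zeta>2/7$, then Lemma 6(a) gives $p\ge7.4\zeta\tau$. Since $\zeta<1/21$,
$$\beta_1+7.4\zeta(\beta_2-\beta_1)\ge\min\{0.01,\ 0.0301-0.529\zeta-1.68\zeta^2\}>0.$$
If $s=1/4+\xi\le2/7$, then $m>(1-s)/2\ge5/14$, and Lemma 6(a) gives $b/\tau\le17.3\xi-0.135$. Also $\beta_2\ge0.0248+1.866\xi$ and $\beta_2-\beta_1\le0.155$. Since $\xi\le1/28$, we obtain $\beta_2\tau\ge(\beta_2-\beta_1)b$.

Thus $U_t\ge y_t$ for every size. It remains to allow for the truncation in (2).

For a medium or large size, the weights $A$, $B$ and $V$ are within a factor $R$ of one another, so truncation has no effect. The same holds for small $s$ when $G$ is $B$ or $V$, since all weights are at most $Rs$.

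If $G$ is $A$ or some $A'$, then a large size is tight at $t$. Put $\nu_t=t-a(t)$. If $G=A$, the right side of (2) is at least $\min\{RA(s),B(s)\}\nu_t$, and Lemma 7(b) applies.

If $G=A'$, then $A$, $B$ and $V$ have been used for a total time of at least $3.27\nu_t$. For $s\le1/6$, the right side of (2) is at least $3.27(R/5)A(s)\nu_t\ge A(s)\nu_t$. For larger $s$, it is at least $3.27A(s)\nu_t/2$. Lemma 7(b) again gives (2). This completes the proofs of Theorems 2 and 1. ∎

## 7. EXTENSIONS AND CONCLUSIONS

Anily, Bramel and Simchi-Levi showed that their heuristics can be arbitrarily bad when a bin costs the largest attribute of its items. Corollary 1 determines the oblivious ratio for costs of this kind as well. Order the items by nonincreasing attribute, and let a bin cost $g(\max_iv_i)$ for an unknown nondecreasing $g$ with values in $[0,1]$. The total cost is the integral, over $t\in[0,1]$, of the number of bins that meet the prefix $\{i:g(v_i)>t\}$. The best asymptotic ratio is therefore again 248/161.

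When $f\in\mathcal F$ is known and can be evaluated, one can solve a single linear program for its interpolation and apply Lemma 1. This gives an asymptotic approximation scheme, which covers the reliability problem with unequal probabilities.

Finally, Corollary 1 and the bound of Balogh et al. (2021) separate two kinds of uncertainty in the classical problem. If the list is known and only its stopping point is not, the optimal ratio is exactly 248/161. A deterministic algorithm that must also learn the items as they arrive does strictly worse.
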